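# SHARP CONVERGENCE RATES FOR A METHOD OF CENTERS ALGORITHM WITH AND WITHOUT CONCAVITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The logarithmic method of centers is studied for continuously differentiable problems with a bounded initial level set. Each center is required to maximize the distance function globally, up to a tolerance which for concave problems is equivalent to Mifflin's gradient test. The objective values are shown to converge R-linearly, without concavity or second order conditions, if one optimal solution satisfies the Mangasarian–Fromovitz condition.

Suppose further that every optimal solution satisfies this condition, and that either the centers are exact or the optimal solution is unique. Then the root convergence factor is at most the solution of a scalar equation determined by the active constraints and the Hölder exponent of the gradients. For degenerate concave problems with Hölder continuous gradients, a second equation gives a factor strictly smaller than Mifflin's. Examples show that neither bound can be lowered.

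## 1. INTRODUCTION

Let $f,g_1,\dots,g_m$ be real functions on $E^n$. The problem is to maximize $f$ over
$$S=\{x\mid g_i(x)\ge0,\ i=1,\dots,m\}.$$
Let $f^*$ be the optimal value, $X^*$ the optimal set, and $\hat S$ the set where all the $g_i$ are positive. Starting from $x^0\in\hat S$, the logarithmic form of Huard's method of centers [7] obtains $x^k$ by maximizing, exactly or approximately, the distance function
$$d^k(x)=\ln\big(f(x)-f^{k-1}\big)+\beta\sum_{i=1}^m\ln g_i(x).\tag{1.1}$$
Here $f^{k-1}=f(x^{k-1})$ and $\beta>0$. Put $t_k=f^*-f^k$.

For concave, continuously differentiable functions, Mifflin [9, Theorems 3.8 and 3.10] (see also [10]) proved linear convergence and the bounds
$$\frac{\beta p^*}{1+\beta p^*}\le\liminf_{k\to\infty}\frac{t_k}{t_{k-1}}\le\limsup_{k\to\infty}\frac{t_k}{t_{k-1}}\le\frac{\beta(m-q^*)}{1+\beta(m-q^*)}.\tag{1.2}$$
The number $p^*$ is the largest number of positive Kuhn–Tucker multipliers, and $q^*$ is the largest number of positive constraints at an optimal point. This extended a result of Lootsma [8] for nondegenerate problems. For pseudo-concave problems Mifflin proved convergence but gave no rate.

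Later work has used other kinds of structure. Renegar [12] obtained polynomial complexity for linear programs, and Boyd and El Ghaoui [2] treated generalized eigenvalue problems. Chaney [4] proved linear convergence of a different method of centers, that of Pironneau and Polak, on nonconvex problems satisfying a second order sufficiency condition. For the related barrier function, Wright and Orban [14] studied degenerate problems under second order sufficiency, and Basu and Mohammad-Nezhad [1] studied polynomial and definable problems. Neither second order sufficiency nor algebraic structure is assumed here. The main quantity studied is the root convergence factor
$$R=\limsup_{k\to\infty}t_k^{1/k}.$$

Section 2 defines the algorithm. Its centers are global maximizers of (1.1) up to a tolerance $\varepsilon$, and for concave problems it coincides with Mifflin's algorithm. The initial level set is assumed bounded throughout. An optimal point is called regular if it satisfies the Mangasarian–Fromovitz condition.

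In Section 3 it is shown that $R<1$ for every $\varepsilon$ if one optimal point is regular. With exact centers, $t_k=O(\rho^k)$, where $\rho^{\beta m}(1+\rho)=1$.

Section 4 contains the main result, the counterpart of (1.2) without concavity. To describe a special case, suppose that the optimal point is unique and its active constraint gradients are linearly independent. Let $p$ active constraints have positive multipliers and $r$ have zero multipliers. Let the gradients be Hölder continuous with exponent $\alpha\in[0,1]$, and put $s=1/(1+\alpha)$. Then the lower bound in (1.2) remains true, and $R$ is at most the root in $[0,1)$ of
$$\rho^{\beta sr}\Big(\rho+\frac1{1+\beta p}\Big)^{1+\beta p}=1.\tag{1.3}$$
If $r=0$, the quotient $t_k/t_{k-1}$ converges to $\beta p/(1+\beta p)$. The general theorem allows regular optimal points with dependent gradients. Its upper bound also allows several optimal points when the centers are exact.

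Section 5 returns to concave problems, with exact centers or a unique optimal point. With $p=p^*$ and $r=m-p^*-q^*$, the factor $R$ is at most the root of
$$\rho=\beta p(1-\rho)+\beta r(1-\rho^s).\tag{1.4}$$
For $s=1$ this root is the upper bound in (1.2). It is strictly smaller whenever $\alpha>0$ and $r>0$.

In Section 6 both bounds are shown to be best possible. For example, if the optimal point is unique and regular, $\beta=1/m$, $p=0$ and $r=m$, the worst-case values of $R$ are as follows.

| | Continuous gradients | Lipschitz gradients |
|---|---|---|
| Concave problems | $1/2$ (Mifflin's bound) | $(3-\sqrt5)/2\approx0.382$ |
| General problems | $(\sqrt5-1)/2\approx0.618$ | $\approx0.466$ |

The upper bounds (1.3) and (1.4) concern $R$, not each individual quotient, and they count only outer iterations. Without concavity, finding a center is in general a global optimization problem. Example 6.4 shows that local maximizers do not suffice for linear convergence.

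Three familiar ideas are used. Potential functions built from the logarithmic distance function are common in interior point methods; see Vaidya [13]. The square root behavior of active constraints with zero multipliers is known from [11, 14]. Slow examples are constructed by prescribing iterates and interpolating, as in Cartis, Gould and Toint [3].

## 2. DEFINITION OF THE ALGORITHM AND PRELIMINARY BOUNDS

The following conditions are assumed throughout.

**(2.1)** The functions $f,g_1,\dots,g_m$ are continuous, $x^0\in\hat S$, and $S^1=\{x\in S\mid f(x)\ge f^0\}$ is bounded.

**(2.2)** The functions are continuously differentiable on an open set containing $S^1$. For some $\alpha\in[0,1]$, their gradients satisfy a Hölder condition with exponent $\alpha$ in a neighborhood of each optimal point.

The Hölder condition holds automatically with $\alpha=0$. Let $s=1/(1+\alpha)$, and let $\gamma$ be the diameter of the compact set $S^1$.

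**Algorithm:** Fix $\beta>0$ and $\varepsilon\ge0$. Given $x^{k-1}$, let $\hat S^k=\{x\in\hat S\mid f(x)>f^{k-1}\}$. Stop if this set is empty. Otherwise find $x^k\in\hat S^k$ such that
$$d^k(x)\le d^k(x^k)+\varepsilon\|x-x^k\|\qquad\text{for all }x\in\hat S^k.\tag{2.3}$$

Condition (2.3) has the form of Ekeland's variational principle [5]. Since $d^k$ tends to $-\infty$ at the boundary of the bounded open set $\hat S^k$, a global maximizer exists. It satisfies (2.3) and is called an *exact center*. A run with exact centers is a run with $\varepsilon=0$.

Condition (2.3) implies Mifflin's test $\|\nabla d^k(x^k)\|\le\varepsilon$. The two are equivalent whenever $\hat S^k$ is convex and $d^k$ is concave on it.

Only infinite runs are considered. Define
$$\delta_k=f^k-f^{k-1},\qquad \Phi_k=d^k(x^k),\qquad u_i^k=\frac{\beta\delta_k}{g_i(x^k)}.$$
Then $0<\delta_k<t_{k-1}$, $\delta_k\to0$, and
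$$\Big\|\nabla f(x^k)+\sum_i u_i^k\nabla g_i(x^k)\Big\|\le\varepsilon\delta_k.\tag{2.4}$$
The letter $C$ denotes constants which do not depend on $k$.

**Definition:** For $x^*\in X^*$ let $A(x^*)=\{i\mid g_i(x^*)=0\}$. The point $x^*$ is *regular* if some vector $h_0$ satisfies $\nabla g_i(x^*)\cdot h_0>0$ for all $i\in A(x^*)$.

If the constraints are pseudo-concave on a convex set containing $S^1$, then every optimal point is regular, with $h_0=x^0-x^*$.

At a regular optimal point the set $U(x^*)$ of Kuhn–Tucker multiplier vectors is nonempty and convex. Let $P$ be the set of indices which are positive in some member of $U(x^*)$, and let $W=A(x^*)\setminus P$. Define
$$p(x^*)=|P|,\qquad r(x^*)=|W|,\qquad\theta(x^*)=p(x^*)+s\,r(x^*).$$
Put $s_i=1$ for $i\in P$, $s_i=s$ for $i\in W$, and $s_i=0$ for $i\notin A(x^*)$. Thus $\sum_i s_i=\theta(x^*)$.

The first lemma provides nearly optimal points with large constraint values.

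**Lemma 2.1:** *Let $x^*\in X^*$ be regular. There is a $c_0>0$ such that for each $t\in(0,t_0]$ some $y\in\hat S$ satisfies*
$$f(y)\ge f^*-t/2,\qquad g_i(y)\ge c_0t^{s_i}\quad(i=1,\dots,m).$$

**Proof:** All gradients are evaluated at $x^*$. First let $\alpha>0$. Consider the linear program of maximizing $\nabla f\cdot h$ subject to $\nabla g_i\cdot h\ge0$ for $i\in A(x^*)$. Its value is zero and its dual optimal set is $U(x^*)$.

By the Goldman–Tucker theorem [6], a solvable linear program has an optimal primal-dual pair in which each inequality has a positive slack or a positive multiplier. Hence there is an $h_1$ with
$$\nabla f\cdot h_1=0,\qquad\nabla g_i\cdot h_1\ge0\ \ (i\in P),\qquad\nabla g_i\cdot h_1>0\ \ (i\in W).$$

Let $y=x^*+\tau^sh_1+M\tau h_0$. For fixed $M$ and small $\tau>0$, $\|y-x^*\|\le(\|h_1\|+1)\tau^s$. Since $s(1+\alpha)=1$, the first order Taylor remainders at $y$ are at most $\mu\tau$ in absolute value, with $\mu$ independent of $M$. Choose $M$ so that $M\nabla g_i\cdot h_0\ge\mu+1$ on $A(x^*)$. Then for small $\tau$,
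$$f(y)\ge f^*-C\tau,\qquad g_i(y)\ge\tau+\tau^s\nabla g_i\cdot h_1\quad(i\in A(x^*)).$$
The inactive constraints stay bounded away from zero.

If $\alpha=0$, take $y=x^*+\tau h_0$. Then $f(y)\ge f^*-C\tau$, and each active constraint is at least a positive multiple of $\tau$.

In both cases the result follows by taking $\tau$ to be a sufficiently small fixed multiple of $t$. ||

**Lemma 2.2:** *If $x^*\in X^*$ is regular, then $t_k\to0$ and*
$$\Phi_k\ge\big(1+\beta\theta(x^*)\big)\ln t_{k-1}-C\qquad\text{for }k=1,2,\dots\tag{2.5}$$

**Proof:** The point $y$ of Lemma 2.1 for $t=t_{k-1}$ lies in $\hat S^k$ and satisfies $f(y)-f^{k-1}\ge t_{k-1}/2$. By (2.3), $\Phi_k\ge d^k(y)-\varepsilon\gamma$, which gives (2.5). Since $\Phi_k\le\ln\delta_k+C\to-\infty$, it follows that $t_k\to0$. ||

## 3. CONVERGENCE RATE RESULTS REQUIRING ONE REGULAR SOLUTION

Lemma 2.2 converts a decrease of $\Phi_k$ into a decrease of $t_k$. The required decrease is obtained by using later iterates as trial points in (2.3).

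**Theorem 3.1:** *Let $x^*\in X^*$ be regular and put $a=\beta\theta(x^*)$. Suppose that an integer $\ell\ge1$ and a number $\rho\in(0,1)$ satisfy*
$$\rho^{\ell a}(1+\rho+\dots+\rho^\ell)\ge e^{\varepsilon\gamma}.\tag{3.1}$$
*Then $t_k\le C\rho^k$ for all $k$. Such a $\rho$ exists whenever $\ell+1>e^{\varepsilon\gamma}$, so $R<1$ for every $\varepsilon\ge0$.*

**Proof:** Write $L_k=\ln\delta_k$ and $B_k=\Phi_k-L_k$. Since $x^{k+\ell}\in\hat S^k$, (2.3) gives
$$\ln(\delta_k+\dots+\delta_{k+\ell})+B_{k+\ell}\le L_k+B_k+\varepsilon\gamma.\tag{3.2}$$
Let $Z=\sum_{j=0}^\ell\rho^j$, $w_j=\rho^j/Z$ and $\omega=\sum_j jw_j>0$. Concavity of the logarithm yields
$$\ln\sum_{j=0}^\ell\delta_{k+j}\ge\sum_{j=0}^\ell w_j\ln\frac{\delta_{k+j}}{w_j}=\sum_{j=0}^\ell w_jL_{k+j}+\ln Z-\omega\ln\rho.\tag{3.3}$$

Put $c_j=w_{j+1}+\dots+w_\ell\in(0,1)$ for $0\le j<\ell$, so that $\sum_jc_j=\omega$. Define
$$\Psi_k=\sum_{j=0}^{\ell-1}(B_{k+j}+c_jL_{k+j}).$$
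By (3.2), (3.3) and (3.1),
$$\Psi_{k+1}-\Psi_k=B_{k+\ell}-B_k+\sum_{j=0}^\ell w_jL_{k+j}-L_k\le\varepsilon\gamma-\ln Z+\omega\ln\rho\le(\ell a+\omega)\ln\rho.$$

On the other hand, (2.5) and $L_i\le\ln t_{i-1}$ imply
$$B_i+c_jL_i=\Phi_i-(1-c_j)L_i\ge(a+c_j)\ln t_{i-1}-C.$$
Since $t_k$ decreases, $\Psi_k\ge(\ell a+\omega)\ln t_{k+\ell}-C$. The two bounds on $\Psi_k$ give $\ln t_{k+\ell}\le k\ln\rho+C$.

Finally, the left side of (3.1) tends to $\ell+1$ as $\rho\to1$. ||

Taking $\ell=1$ and using $\theta(x^*)\le m$ gives a bound which depends only on $\beta m$.

**Corollary 3.2:** *Suppose that the centers are exact and some optimal point is regular. Then $t_k\le C\rho^k$, where $\rho\in(0,1)$ solves $\rho^{\beta m}(1+\rho)=1$.*

In particular, the corollary applies to pseudo-concave constraints and any continuously differentiable objective function.

## 4. CONVERGENCE RATE RESULTS REQUIRING REGULARITY OF ALL SOLUTIONS

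In this section every optimal point is assumed to be regular. Define
$$\hat p(x^*)=\begin{cases}p(x^*)&\text{if the }\nabla g_i(x^*),\ i\in A(x^*),\text{ are linearly independent},\\ \min\{1,p(x^*)\}&\text{otherwise}.\end{cases}$$
Let $\hat p$ and $\theta$ be the minima of $\hat p(x^*)$ and $\theta(x^*)$ over $X^*$, and put
$$b=\beta\hat p,\qquad c=\beta(\theta-\hat p)\ge0.$$

For $c>0$ let $\rho(b,c)$ be the solution in $(b/(1+b),1)$ of
$$\rho^c\Big(\rho+\frac1{1+b}\Big)^{1+b}=1.\tag{4.1}$$
The left side is increasing, is less than one at $b/(1+b)$, and exceeds one at $1$. Hence the solution exists and is unique. Put $\rho(b,0)=b/(1+b)$.

The upper bound below uses the condition
$$\varepsilon\|x^{k+1}-x^k\|\to0.\tag{4.2}$$
This holds if the centers are exact. By Lemma 2.2 it also holds, for every $\varepsilon$, if the optimal point is unique.

The next lemma gives a direction which spreads a loss in the objective over at least $\hat p$ constraints.

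**Lemma 4.1:** *Every subsequence of $(x^k,u^k)$ has a further subsequence converging to a pair $(\bar x,\bar u)$ with $\bar x\in X^*$ and $\bar u\in U(\bar x)$. The vector $\bar u$ has at least $\hat p$ positive components.*

*If $\hat p\ge1$, there is a vector $h$ such that $\nabla f(\bar x)\cdot h=-1$, $\nabla g_i(\bar x)\cdot h>0$ for $i\in A(\bar x)$, and the numbers $\lambda_i=\bar u_i\nabla g_i(\bar x)\cdot h$ satisfy*
$$0\le\lambda_i\le1/\hat p,\qquad\sum_i\lambda_i=1.$$

**Proof:** By Lemma 2.2 one may assume $x^k\to\bar x\in X^*$. For $i\notin A(\bar x)$, $u_i^k\to0$. Taking the inner product of the vector in (2.4) with the direction $h_0$ belonging to $\bar x$ shows that the other $u_i^k$ are bounded. Every limit $\bar u$ then belongs to $U(\bar x)$.

If $\hat p\ge2$, the active gradients at $\bar x$ are independent. Thus $\bar u$ is the only multiplier vector, and it has $\bar p\ge\hat p$ positive components. Choose $h$ with $\nabla g_i(\bar x)\cdot h=1/(\bar p\bar u_i)$ when $\bar u_i>0$, and with $\nabla g_i(\bar x)\cdot h=1$ for the other active indices.

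If $\hat p=1$, some multiplier vector at $\bar x$ is nonzero, so $\nabla f(\bar x)\cdot h_0<0$. Hence $\bar u\ne0$. Take $h=h_0/|\nabla f(\bar x)\cdot h_0|$.

In either case the Kuhn–Tucker equation gives $\sum_i\lambda_i=-\nabla f(\bar x)\cdot h=1$. ||

Moving from $x^{k+1}$ in this direction gives a better trial point for subproblem $k$ than $x^{k+1}$ itself.

**Lemma 4.2:** *There is a sequence $e_k\to0$ such that*
$$\Phi_k-\Phi_{k+1}\ge(1+b)\ln\Big(1+\frac{\delta_k}{(1+b)\delta_{k+1}}\Big)-\varepsilon\|x^{k+1}-x^k\|-e_k.\tag{4.3}$$

**Proof:** If $\hat p=0$, this is (2.3) with $x=x^{k+1}$. Let $\hat p\ge1$. It suffices to prove the assertion along every subsequence on which $(x^{k+1},u^{k+1})$ converges. Let $(\bar x,\bar u)$ be the limit, take $h$ from Lemma 4.1, and put
$$\xi=\frac{\delta_k}{(1+b)\delta_{k+1}},\qquad\tau=\frac{b\,\delta_k}{1+b},\qquad y=x^{k+1}+\tau h.$$
Then $\tau\to0$. No bound on $\xi$ is needed below.

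By the mean value theorem,
$$f(y)-f^{k-1}=\delta_k+\delta_{k+1}-\tau(1+o(1))=\delta_{k+1}(1+\xi)(1+o(1)).$$
Since $\tau=\hat p\,\xi\,\beta\delta_{k+1}$, also
$$\frac{g_i(y)}{g_i(x^{k+1})}=1+\hat p\,\xi\,u_i^{k+1}\big(\nabla g_i(\bar x)\cdot h+o(1)\big).$$
There are three cases for this ratio.

- If $\bar u_i>0$, it equals $(1+\hat p\lambda_i\xi)(1+o(1))$. This is at least $(1+\xi)^{\hat p\lambda_i}(1+o(1))$, because $0\le\hat p\lambda_i\le1$.
- If $\bar u_i=0$ and $i\in A(\bar x)$, it is eventually at least one.
- If $i\notin A(\bar x)$, it tends to one, because $y$ and $x^{k+1}$ both tend to $\bar x$.

Therefore $y\in\hat S^k$ for large $k$, and
$$d^k(y)\ge\Phi_{k+1}+(1+b)\ln(1+\xi)+o(1).$$
Now apply (2.3), using $\|y-x^k\|\le\|x^{k+1}-x^k\|+o(1)$. ||

These lemmas lead to the main result.

**Theorem 4.3:** *Suppose that every optimal point is regular.*

*(a) For every $\varepsilon\ge0$,*
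$$\liminf_{k\to\infty}\frac{t_k}{t_{k-1}}\ge\frac b{1+b}.$$

*(b) If (4.2) holds, then $R\le\rho(b,c)$.*

*(c) If $c=0$, then for every $\varepsilon\ge0$,*
$$\lim_{k\to\infty}\frac{t_k}{t_{k-1}}=\frac b{1+b}.$$

**Proof:** (a) Assume $\hat p\ge1$, since otherwise there is nothing to prove. Consider a subsequence as in Lemma 4.1. For $\eta\in(0,1)$ let $y=x^k-\eta b\delta_kh$. Then
$$\frac{g_i(y)}{g_i(x^k)}=1-\eta\hat p\,u_i^k\big(\nabla g_i(\bar x)\cdot h+o(1)\big)\to1-\eta\hat p\lambda_i>0.$$
Thus $y$ is eventually feasible, and $f^*\ge f(y)=f^k+\eta b\delta_k(1+o(1))$. Since $\eta$ and the subsequence are arbitrary, $\liminf t_k/\delta_k\ge b$. The result follows from $t_{k-1}=t_k+\delta_k$.

(b) Fix $\rho\in(\rho(b,c),1)$. Put $Z=\rho+1/(1+b)$, $w=\rho/Z$ and $L_k=\ln\delta_k$. Then $(1+b)(1-w)=1/Z$, and concavity of the logarithm gives
$$\ln\Big(\delta_{k+1}+\frac{\delta_k}{1+b}\Big)=\ln\Big(w\,\frac{Z\delta_{k+1}}\rho+(1-w)Z\delta_k\Big)\ge\ln Z+w(L_{k+1}-\ln\rho)+(1-w)L_k.$$
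Define $\Psi_k=\Phi_k-L_k/Z$. Substitution in (4.3), together with (4.2), yields
$$\Psi_k-\Psi_{k+1}\ge(1+b)\ln Z-(1+b)w\ln\rho-o(1).$$

The choice of $\rho$ means that $(1+b)\ln Z>-c\ln\rho$. Hence $\Psi_{k+1}-\Psi_k\le M\ln\rho$ for all large $k$, where
$$M=c+(1+b)w=1+b+c-1/Z>0.$$
Apply (2.5) at a point where $\theta(x^*)=\theta$. Since $\beta\theta=b+c$ and $L_k\le\ln t_{k-1}$, this gives $\Psi_k\ge M\ln t_{k-1}-C$. Therefore $t_k\le C\rho^k$. Now let $\rho$ decrease to $\rho(b,c)$.

(c) Consider a subsequence as in Lemma 4.1, and let $\bar P=\{i\mid\bar u_i>0\}$. Along it,
$$\Phi_k=(1+\beta|\bar P|)\ln\delta_k+\beta\sum_{i\notin\bar P}\ln g_i(x^k)+O(1).$$
Since $c=0$, (2.5) gives $\Phi_k\ge(1+b)\ln\delta_k-C$. The $g_i$ are bounded above, $\delta_k\to0$, and $|\bar P|\ge\hat p$. It follows that $|\bar P|=\hat p$ and that $g_i(\bar x)>0$ for $i\notin\bar P$. In particular $\lambda_i=1/\hat p$ for $i\in\bar P$.

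Put $T=t_{k-1}/(1+b)$ and $y=\bar x+bTh$, with $y=\bar x$ if $\hat p=0$. Then
$$f(y)-f^{k-1}=T(1+o(1)),\qquad\frac{g_i(y)}{g_i(x^k)}=\frac T{\delta_k}(1+o(1))\quad(i\in\bar P),$$
and the other constraint ratios tend to one. Since $\|y-x^k\|\to0$, (2.3) implies $(1+b)\ln(T/\delta_k)\le o(1)$. Hence
$$\limsup_{k\to\infty}\frac{t_k}{t_{k-1}}=1-\liminf_{k\to\infty}\frac{\delta_k}{t_{k-1}}\le\frac b{1+b}.$$
Together with (a), this proves (c). ||

If the optimal point is unique and its active gradients are independent, then $b=\beta p$ and $c=\beta sr$. Equation (4.1) is then (1.3).

## 5. CONVERGENCE RATE RESULTS REQUIRING CONCAVITY

In this section $f,g_1,\dots,g_m$ are concave on a convex set containing $S^1$. Every optimal point is then regular, and (2.3) is Mifflin's test. The gradient inequalities for these functions, combined with (2.4), give
$$\frac{f(x)-f^k}{\delta_k}+\beta\sum_{i=1}^m\frac{g_i(x)}{g_i(x^k)}\le\beta m+\varepsilon\|x-x^k\|\qquad\text{for }x\in S^1.\tag{5.1}$$
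This is [9, Lemma 3.1]. The upper bound in (1.2) comes from applying it at optimal points. Here it is applied at the next iterate and at the points of Lemma 2.1.

**Theorem 5.1:** *Suppose that the problem is concave and (4.2) holds. Let $x^*\in X^*$, $p=p(x^*)$ and $r=r(x^*)$. Then $R\le\bar\rho$, where $\bar\rho$ is the unique root in $[0,1)$ of*
$$\rho=\beta p(1-\rho)+\beta r(1-\rho^s).$$

**Proof:** Let $v_0^k=\delta_k$, $\omega_0=1$ and $s_0=1$. For $i\ge1$ let $v_i^k=g_i(x^k)$ and $\omega_i=\beta$.

Apply (5.1) to the point $y$ of Lemma 2.1 with $t=t_k$. All terms on the left are positive, and $f(y)-f^k\ge t_k/2$. Therefore, for some $c_1>0$,
$$v_i^k\ge c_1t_k^{s_i}\qquad(i=0,\dots,m).\tag{5.2}$$

Fix $\rho\in(\bar\rho,1)$. This choice means that $\sum_{i=0}^m\omega_i\rho^{s_i}>\beta m$. By (5.1) with $x=x^{k+1}$ and by (4.2), for all large $k$,
$$\sum_{i=0}^m\omega_i\rho^{s_i}\Big(\frac{v_i^{k+1}}{\rho^{s_i}v_i^k}-1\Big)\le0.$$
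Since $\ln z\le z-1$, the sequence
$$\Psi_k=\sum_{i=0}^m\omega_i\rho^{s_i}\ln\frac{v_i^k}{\rho^{s_ik}}$$
is eventually nonincreasing. By (5.2),
$$\Psi_k\ge\Big(\sum_{i=0}^m\omega_i\rho^{s_i}s_i\Big)\ln\frac{t_k}{\rho^k}-C.$$
The coefficient is positive, so $t_k/\rho^k$ is bounded. Let $\rho$ decrease to $\bar\rho$. ||

All optimal points of a concave problem have the same multiplier set. Choosing $x^*$ with $q^*$ positive constraints gives $p=p^*$ and $r=m-p^*-q^*$. Since $1-\rho^s<1-\rho$ when $s<1$ and $0<\rho<1$, the following comparison is immediate.

**Corollary 5.2:** *Suppose that the problem is concave, (4.2) holds, $\alpha>0$ and $p^*+q^*<m$. With this choice of $x^*$,*
$$R\le\bar\rho<\frac{\beta(m-q^*)}{1+\beta(m-q^*)}.$$

## 6. SHARPNESS OF THE BOUNDS

Fix $\beta>0$, $\alpha\in[0,1]$, and nonnegative integers $p,r,q$ with $m=p+r+q$. In the next two theorems the $q$ inactive constraints are the constant function $1$.

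The first theorem shows that Theorem 4.3(b) is best possible for every admissible set of parameters. The case $c=0$ is already settled by Theorem 4.3(c).

**Theorem 6.1:** *Let $\hat p$ be $p$ or $\min\{1,p\}$. Put $b=\beta\hat p$ and $c=\beta(p-\hat p+sr)$, and suppose $c>0$. For numbers $\rho<\rho(b,c)$ arbitrarily close to $\rho(b,c)$, there is a problem satisfying (2.1) and (2.2) with the following properties.*

*(a) It has a unique optimal point, which is regular and has the given values of $p$, $r$ and $\hat p$.*

*(b) It has a sequence of exact centers with $t_k=\rho^k$ for all $k$.*

*If $\alpha=1$, all the functions may be taken infinitely differentiable.*

**Proof:** Since $\rho(b,c)$ is continuous and increasing in $c>0$, the case $\alpha=0$ follows from the cases with small positive $\alpha$. Assume $\alpha>0$.

For $\rho\in(b/(1+b),\rho(b,c))$ put $\sigma=\rho-b(1-\rho)\in(0,1)$. For integers $j$ define
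$$E(j)=(1-\sigma\rho^j)_+^{1+b}\rho^{cj},$$
and let $E(\infty)=0$. With $Z=\rho+1/(1+b)$, direct calculation gives
$$\frac{E(1)}{E(0)}=\rho^cZ^{1+b}<1,\qquad\frac{E(-1)}{E(0)}=\rho^{-c}\Big(\frac b{(1+b)\rho}\Big)^{1+b}.$$
At $\rho=\rho(b,c)$ the second expression equals $\big(bZ/((1+b)\rho)\big)^{1+b}$. This is less than one because $\rho(b,c)>b/(1+b)$. Fix any $\rho$ close enough to $\rho(b,c)$ that both ratios are less than one. Since $\ln E$ is concave in $j$ where it is finite,
$$\sup_{j\ne0}E(j)<E(0).\tag{6.1}$$

Choose a nondecreasing $C^\infty$ function $H$ with $H(v+1)=H(v)+1$ and $H=0$ on $[0,\frac12]$. For $y\ne0$ put
$$v(y)=y^{-2}-y^2,\qquad\phi(y)=\rho^{H(v(y))},\qquad\psi(y)=\rho^{H(v(y)+1/2)},$$
and let $\phi(0)=\psi(0)=0$. Since $H(v)-v$ is periodic, the functions $\phi$, $\psi$ and $\psi^s$ are $C^\infty$, and all their derivatives vanish at zero.

The variables are $(x,z,y)\in E^{\hat p}\times E^r\times E^1$. For numbers $L>0$ and $\sigma_L>0$ to be chosen, let
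$$f=-\sum_{i=1}^{\hat p}x_i-\sum_{l=1}^r|z_l|^{1+\alpha}-\sigma_L\phi(y).$$
The nonconstant constraint functions are
$$x_i\ \ (1\le i\le\hat p),\qquad x_1+L\psi(y)\ \ (p-\hat p\text{ copies}),\qquad z_l+L\psi(y)^s\ \ (1\le l\le r).$$
The feasible level sets are bounded, and the origin is the only optimal point. The nonconstant constraints have coordinate vectors as gradients there, and (a) follows.

Let $f^0=-1$. Choose $y_j$ with $v(y_j)=j$, so that $\phi(y_j)=\psi(y_j)=\rho^j$. Put $y_\infty=0$ and $\rho^\infty=0$. For every $v$, an integer $j$ nearest to $v$ satisfies $H(v)\le j\le H(v+\frac12)$. Replacing $y$ by the corresponding $y_j$ therefore decreases neither $f$ nor any constraint. Thus $d^1$ need only be maximized on the slices $y=y_j$.

On the slice $j=0$ the function $d^1$ is concave in $(x,z)$. Put $\delta=1-\rho$, and let $\tilde x,\tilde z$ be the positive solutions of
$$\frac1\delta=\frac\beta{x_1}+\frac{\beta(p-\hat p)}{x_1+L},\qquad x_i=\beta\delta\ \ (i\ge2),\qquad(1+\alpha)z_l^\alpha(z_l+L)=\beta\delta.$$
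Equations for absent variables are omitted. As $L\to\infty$, $\tilde x_i\to\beta\delta$ and $\tilde z_l\to0$. Define
$$\sigma_L=\rho-\sum_i\tilde x_i-\sum_l\tilde z_l^{1+\alpha}.$$
Then $\sigma_L\to\sigma>0$ and $f(\tilde x,\tilde z,y_0)=-\rho$. The equations above are the stationarity conditions on this slice, so $(\tilde x,\tilde z,y_0)$ maximizes $d^1$ there.

On slice $j$, the supremum of $L^{-\beta(p-\hat p+r)}\exp d^1$ is the supremum over $x\ge0$ and $z$ of
$$\Big(1-\sigma_L\rho^j-\sum_ix_i-\sum_l|z_l|^{1+\alpha}\Big)_+\prod_ix_i^\beta\,\Big(\rho^j+\frac{x_1}L\Big)^{\beta(p-\hat p)}\prod_l\Big(\rho^{sj}+\frac{z_l}L\Big)_+^\beta,$$
where an empty slice is given the value zero. For large $L$ this expression vanishes unless $(x,z,\rho^j)$ lies in a fixed bounded set. It therefore converges uniformly as $L\to\infty$. Its supremum converges, uniformly in $j$, to $KE(j)$, where $K>0$ does not depend on $j$. By (6.1), $(\tilde x,\tilde z,y_0)$ is an exact center for all large $L$.

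Finally, consider the bijection which multiplies $x$ by $\rho$, multiplies $z$ by $\rho^s$, and increases $v(y)$ by one. It keeps the sign of $y$ and fixes $y=0$. It multiplies $f$ by $\rho$ and each constraint by a positive constant. Hence it carries exact centers for the level $-T$ to exact centers for the level $-\rho T$. Start from the inverse image of $(\tilde x,\tilde z,y_0)$ and apply this map repeatedly to obtain (b). ||

When $\hat p=p$, the change of variables $z_l\mapsto z_l+L\psi(y)^s$ makes all the constraints linear. Thus (1.3) is sharp even for linear constraints.

The distinction between $p$ and $\hat p$ is needed. For $m=p=2$, $\hat p=1$ and $\beta=\frac12$, the theorem gives $C^\infty$ problems with strictly complementary multipliers and quotients near $\rho(\frac12,\frac12)\approx0.552$. For concave problems with these parameters, (1.2) gives the limit $\frac12$.

The concave examples use the following interpolation lemma.

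**Lemma 6.2:** *Let $\alpha\in(0,1]$, $\lambda\in(0,1)$ and $\sigma,D>0$ satisfy*
$$D\lambda^\alpha<\sigma\,\frac{1-\lambda^{1+\alpha}}{1-\lambda}<D.\tag{6.2}$$
*There is an even convex function $\phi$, with derivative Hölder continuous of exponent $\alpha$, such that*
$$\phi(1)=\sigma,\qquad\phi'(1)=D,\qquad\phi(\lambda z)=\lambda^{1+\alpha}\phi(z).$$

**Proof:** On $[\lambda,1]$ choose $\phi'$ continuous, increasing and piecewise linear, with the outer terms of (6.2) as end values and the middle term as mean value. Integrate from $\phi(1)=\sigma$. Then $\phi(\lambda)=\lambda^{1+\alpha}\sigma$. Extension by the scaling relation and by symmetry gives a continuously differentiable convex function with $\phi(0)=\phi'(0)=0$.

For $z>0$, scaling gives $|\phi'(z)|\le Cz^\alpha$ and a Lipschitz constant $Cz^{\alpha-1}$ for $\phi'$ on $[\lambda z,z]$. Let $|z'|\le z$. The second estimate gives the Hölder bound for the pair $z',z$ if $z'\ge\lambda z$, and the first gives it otherwise. ||

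**Theorem 6.3:** *Let $r\ge1$. For numbers $\rho<\bar\rho$ arbitrarily close to $\bar\rho$, there is a concave problem satisfying (2.1) and (2.2) which has linear constraints, a unique optimal point with the given $p$ and $r$, and exact centers with $t_k=\rho^k$ for all $k$.*

**Proof:** By continuity of $\bar\rho$ in $s$, assume $\alpha>0$. Put
$$\lambda=\rho^s,\qquad\sigma=\rho-\beta p(1-\rho),\qquad D=\beta r(1-\rho).$$
The middle term of (6.2), divided by $D$, equals $\sigma/(\beta r(1-\rho^s))$. This is less than one for $\rho<\bar\rho$ and tends to one as $\rho\to\bar\rho$. Hence Lemma 6.2 applies for $\rho$ close to $\bar\rho$. Consider
$$f(x,z)=-\sum_{i=1}^px_i-\phi\Big(\frac1r\sum_{l=1}^rz_l\Big),\qquad x\ge0,\quad z\ge0.$$
The origin is the unique optimal point and has the required multipliers.

For $f^0=-1$, the point with $x_i=\beta(1-\rho)$ and $z_l=1$ has $f=-\rho$. It is stationary for the concave function $d^1$, so it is an exact center. The scaling $(x,z)\mapsto(\rho x,\lambda z)$ produces the whole sequence, as in Theorem 6.1. ||

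The remaining examples show that the global nature of the centers, regularity, and condition (4.2) cannot be omitted.

**Example 6.4 (local centers):** Let $n=m=1$, $g_1(x)=x$ and $f(x)=-\phi(|x|)$. For $k\ge k_0$, with $k_0$ large, prescribe $x^k=1/k$ and $t_k=e^{-\sqrt k}$. Put $\delta_k=t_{k-1}-t_k$ and $D_k=\beta k\delta_k$.

Let $\chi$ be a nondecreasing $C^\infty$ function on $[0,1]$ which equals $0$ near $0$, equals $1$ near $1$, and has integral $\frac12$. For $k>k_0$ and $0\le w\le1$ define
$$\phi'\Big(\frac1k+\frac w{k(k-1)}\Big)=(1-\chi(w))D_k+\chi(w)D_{k-1}+\Big(k(k-1)\delta_k-\frac{D_k+D_{k-1}}2\Big)\chi'(w).$$
The last coefficient is positive for large $k$, since $\delta_{k-1}/\delta_k\to1$. Set $\phi(0)=0$ and extend $\phi$ affinely beyond $1/k_0$.

On the $k$th interval, each derivative of $\phi$ is bounded by a power of $k$ times $e^{-\sqrt k}$. Thus $f$ is $C^\infty$. It is pseudo-concave, since $\phi'>0$ on $(0,\infty)$. Also $\phi(1/k)=t_k$, and $\phi$ is affine near $1/k$ with slope $D_k$. Hence $x^k$ is a strict local maximizer of $d^k$. The optimal point is regular, but $R=1$.

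**Example 6.5 (no regular solution):** Let $f(x)=-x$ and $g_1(x)=\operatorname{sign}(x)e^{-1/|x|}$, with $g_1(0)=0$. The exact centers satisfy $x^{k-1}-x^k=(x^k)^2/\beta$. Hence $t_k/t_{k-1}\to1$ and $R=1$.

**Example 6.6 (failure of (4.2)):** Let $\beta=1$ and $\eta\in(0,1)$. Take $\phi$ from Lemma 6.2 with $\alpha=1$, $D=1$, $\sigma=1-\eta$ and $\lambda$ small. Maximize $-y\phi(z/y)$ subject to $z\ge0$ and $\lambda^2/2\le y\le2$. On $y>\lambda^2/4$ the objective is concave with a locally Lipschitz gradient. Elsewhere it may be extended continuously.

Let $\rho=(1-\eta)/(2-\eta)$. Write $\rho^k=y_k\lambda^{2j}$ with $j$ an integer and $y_k\in(\lambda^2,1]$, and put $z_k=y_k\lambda^j$. At these points $t_k=(1-\eta)\rho^k$, $\delta_k=\rho^k$, and
$$\frac{\partial d^k}{\partial z}=0,\qquad\frac{\partial d^k}{\partial y}=\frac\eta{y_k}+\frac1{y_k-\lambda^2/2}-\frac1{2-y_k}.$$
The last expression is bounded in $k$, so (2.3) holds for a sufficiently large fixed $\varepsilon$.

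Here $\hat p=0$ and $\theta=\frac12$, and an optimal point with $y=1$ has $p=0$ and $r=1$. For small $\eta$, the factor $R=\rho$ is close to $\frac12$. It then exceeds both $\rho(0,\frac12)\approx0.466$ and $\bar\rho\approx0.382$. Thus (4.2) cannot be dropped from Theorem 4.3(b) or Theorem 5.1.
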